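\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{The Double Multicast Problem in Acyclic Unit-Capacity Networks: A Simple Condition up to Sum-Rate Two and Undecidability Just Above It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study directed acyclic networks with two independent sources, each wanted by an arbitrary set of terminals. We give a simple necessary and sufficient condition for a rate-pair to be achievable when its sum is at most twice the smallest edge capacity. The condition holds for nonlinear vector codes, is met by linear codes, and can be tested in polynomial time. For unit capacities it determines the capacity region inside the triangle $r_1+r_2\le2$. We then show that the constant $2$ is sharp. Fix any rational pair with $r_1+r_2>2$ whose rates are both below $2$ or both at least $1$. Achievability of this one pair in unit-capacity networks, with no bound on the number of terminals, encodes the recognition of almost entropic functions, and so it is undecidable by a theorem of Yashfe. For unit capacities, the positive symmetric capacities below $1$ are exactly the numbers $d/(d+1)$, $d=1,2,\ldots$, whereas every rational number from $1$ upwards occurs.
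\end{abstract}

\section{Introduction}\label{sec:intro}
Network coding gives a complete answer to the problem of sending one source to many terminals. Ahlswede et al.~\cite{acly} proved that the best rate is the smallest min-cut between the source and a terminal. Linear codes reach this rate~\cite{lyc}, and they can be found by choosing coefficients at which a certain polynomial does not vanish~\cite{km}.

With several sessions, most general results are negative. Linear codes can fall short of capacity~\cite{dfz}, and solvability is undecidable~\cite{li}. Chan and Grant~\cite{cg1,cg2} built networks whose capacity regions encode entropy functions. Kamath et al.~\cite{katw} reduced the solvability of $k$ unicast sessions to that of two unicast sessions at rates $(k-1,k)$. In these reductions the rates or the capacities vary with the instance being encoded.

The rate-pair $(1,1)$ in a unit-capacity network is an exception. Wang and Shroff~\cite{ws} characterized it by a condition on paths. For two unicast sessions, Shenvi and Dey~\cite{sd} showed that a failure, even under nonlinear vector coding, is always caused by a single edge. They deduced that a symmetric capacity below $1$ can only be $0$ or $1/2$. Their condition is a case of the network sharing bound~\cite{yyz}; see also~\cite{clff}. For two multicast sessions, Song et al.~\cite{scfy} decide solvability at $(1,1)$ in linear time. These results do not say which rates two multicast sessions can achieve when $(1,1)$ fails, nor how far a simple condition can extend.

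This paper addresses both questions for acyclic networks with two sources and any number of terminals. For unit capacities we show that (i) one family of cut inequalities gives the capacity region throughout the triangle $r_1+r_2\le 2$, (ii) achievability is undecidable at each fixed rational pair outside this triangle whose rates are both below $2$ or both at least $1$, and (iii) the possible symmetric capacities are discrete below $1$ and dense above it. Thus $(1,1)$ lies on the boundary between a polynomial-time problem and an undecidable one. Part (i) extends to real capacities, provided that each is at least half the sum-rate. Part (ii) uses unboundedly many terminals, and so it does not apply to two unicast sessions.

Our code decodes at certain single-edge cuts and codes generically elsewhere. This is a fractional form of the labelling in~\cite{scfy}, combined with the method of~\cite{km}. The converse extends the argument of~\cite{yyz,sd}. Encoding an entropy function in a network is an idea of~\cite{cg1,cg2}, and the undecidable problem that we encode is due to Yashfe~\cite{yashfe}. The new feature of our reduction is that the rates and capacities are fixed in advance, however small the excess of the sum-rate over $2$ may be.

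Section~\ref{sec:notation} describes the model and Section~\ref{sec:results} states the results. The two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and their corollaries in Section~\ref{sec:cor}. Section~\ref{sec:conclusion} lists what remains open.

\section{Notations and Terminology}\label{sec:notation}
A \emph{double-multicast network} consists of a finite directed acyclic graph, with parallel edges allowed, source nodes $s_1,s_2$, and nonempty terminal sets $T_1,T_2$. The terminal sets may overlap. Each edge $e$ has a capacity $c_e>0$, and $c(C)$ denotes the total capacity of a set $C$ of edges. The network is \emph{unit-capacity} if every $c_e$ is $1$, and \emph{double-unicast} if $T_i=\{t_i\}$ for $i=1,2$. We assume throughout that every terminal in $T_i$ is reachable from $s_i$. When $i$ and $j$ index the sessions, $\{i,j\}=\{1,2\}$.

Fix a finite alphabet $\cA$ with at least two symbols. Logarithms and entropies have base $|\cA|$. In a code of length $n$, the node $s_i$ holds a message $X_i$, uniform on a finite set $M_i$, and the two messages are independent. The edge $e$ carries $Y_e\in\cA^{\lfloor nc_e\rfloor}$, which is a function of what $tail(e)$ holds or receives. Each terminal in $T_i$ estimates $X_i$. A pair $(r_1,r_2)$ is \emph{achievable} if there are codes with $n\to\infty$, $\log|M_i|\ge nr_i-o(n)$, and error probability tending to zero. The \emph{capacity region} is the closed set of achievable pairs. The \emph{symmetric capacity} is the supremum of those $r$ for which $(r,r)$ is achievable. Every code constructed below has zero error.

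A set $C$ of edges \emph{disconnects} $(s,v)$ if every path from $s$ to $v$ uses an edge of $C$. Paths of length zero count, so no set disconnects $(v,v)$. An edge is an \emph{$i$-bottleneck} if, for some $t\in T_i$, it alone disconnects both $(s_1,t)$ and $(s_2,t)$. We write $B_i$ for the set of $i$-bottlenecks.

A function $h$ on the subsets of $[k]=\{1,\ldots,k\}$ is \emph{entropic} if $h(\alpha)=H(Z_\alpha)$ for some finitely valued random variables $Z_1,\ldots,Z_k$. It is \emph{almost entropic} if it is a limit of entropic functions. Such functions are monotone and submodular. We use three known facts.

(F1) The almost entropic functions form a closed convex cone~\cite{zy}.

(F2) No algorithm decides, given $k$ and an integer-valued $h$, whether $h$ is almost entropic~\cite{yashfe}.

(F3) Ingleton's inequality is a homogeneous linear inequality that holds for the dimensions of sums of four subspaces of a vector space, but fails for some entropic function on $[4]$~\cite{hrsv}.

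We call $h$ \emph{admissible} if it is integer-valued, $h(\emptyset)=0$, $h([k])\ge1$, and $0\le h(\alpha)\le h([k])$ for all $\alpha$. Every nonzero integer-valued almost entropic function is admissible. So (F2) remains true for admissible inputs.

\section{Main Results}\label{sec:results}
The first theorem gives the condition for small sum-rates.

\begin{theorem}\label{thm:region}
Suppose that every edge of an acyclic double-multicast network has capacity at least $(r_1+r_2)/2$. Then $(r_1,r_2)$ fails to be achievable if and only if, for some $i$ and some $t\in T_i$, there is a set $C$ of edges that disconnects $(s_i,t)$ and satisfies
\begin{equation}\label{eq:cut}
c(C)<r_i+|C\cap B_j|\,r_j .
\end{equation}
If there is no such set, the pair is achieved by zero-error codes, which are linear when $\cA$ is a field. For rational rates and capacities, a single such code attains the rates exactly, and the condition can be tested in polynomial time.
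\end{theorem}

With one terminal per source we recover the single-edge condition of~\cite{sd}, now without integrality.

\begin{corollary}\label{cor:unicast}
Suppose that every edge of an acyclic double-unicast network has capacity at least $(r_1+r_2)/2$. Then $(r_1,r_2)$ is achievable if and only if (i) each $r_i$ is at most the min-cut from $s_i$ to $t_i$, and (ii) no edge of capacity less than $r_1+r_2$ disconnects $(s_1,t_1)$, $(s_2,t_2)$ and a cross pair $(s_i,t_j)$.
\end{corollary}

The second theorem shows what happens at larger sum-rates.

\begin{theorem}\label{thm:universal}
Fix positive rational numbers $r_1,r_2$ such that
\begin{equation}\label{eq:hard}
r_2\ge1\quad\text{and}\quad r_1+r_2>\lfloor r_2\rfloor+1 .
\end{equation}
From any admissible $h$ one can compute an acyclic unit-capacity double-multicast network $\cN_h$ in which $(r_1,r_2)$ is achievable if and only if $h$ is almost entropic.
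\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Fix positive rational rates $r_1,r_2$ that are both below $2$ or both at least $1$. Consider the problem of deciding whether $(r_1,r_2)$ is achievable in a given acyclic unit-capacity double-multicast network.

(i) If $r_1+r_2\le2$, the problem is solvable in polynomial time, and linear codes suffice.

(ii) If $r_1+r_2>2$, the problem is undecidable. Moreover, in some network the pair is achievable, but not by linear codes over any finite field.

The conclusions of (ii) hold more generally for every positive rational pair satisfying \eqref{eq:hard}, possibly after exchanging the sessions.
\end{corollary}

In particular, the problem is undecidable at $(1,2)$, and at $(r,r)$ for each rational $r>1$.

\begin{corollary}\label{cor:symmetric}
In an acyclic unit-capacity double-multicast network, let $d$ be the least size of a subset of $B_j$ that disconnects $(s_i,t)$, taken over both $i$ and all $t\in T_i$. The symmetric capacity is $d/(d+1)$ if such a subset exists, and is at least $1$ otherwise. Every number $d/(d+1)$ with $d=1,2,\ldots$, and every rational number $r\ge1$, is the symmetric capacity of some such network.
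\end{corollary}

\section{Proof of Theorem \ref{thm:region}}\label{sec:proof1}

\subsection{Proof of necessity}
We assume that no set satisfies \eqref{eq:cut}, and construct a code.

We may take the rates and capacities to be integers. If they are rational, we clear denominators. Otherwise we fix $\gamma>0$ and replace $r_i$ by $\lfloor(1-\gamma)nr_i\rfloor$ and $c_e$ by $\lfloor nc_e\rfloor$. For large $n$ this preserves the hypothesis on the capacities and creates no set satisfying \eqref{eq:cut}.

It is also enough to construct a linear code over every sufficiently large finite field. Indeed, for large $\nu$ the set $\cA^\nu$ can be identified with a product of large fields, one for each prime dividing $|\cA|$, and we run one code over each factor. If $\cA$ is a field, we use an extension of it.

We reserve $r_i$ symbols on each $i$-bottleneck for a plain copy of $X_i$. The capacity left on $e$ is
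\[
\hat c_e=c_e-\sum_{i:\,e\in B_i}r_i .
\]
This is nonnegative, since for $e\in B_i$ the set $\{e\}$ does not satisfy \eqref{eq:cut}. Define
\begin{align*}
S_i&=\{s_i\}\cup\{head(e):e\in B_i\},\\
D_i&=T_i\cup\{tail(e):e\in B_i\}.
\end{align*}
The \emph{auxiliary network} has the same graph and the capacities $\hat c_e$, and every node of $S_i$ is given $X_i$ for free. Edges with $\hat c_e=0$ remain in the graph. We will show that every node of $D_i$ can decode $X_i$ in this network.

Fix $v\in D_i$. There is a terminal $t\in T_i$ such that every path from either source to $t$ passes through $v$. Hence $v$ is reachable from $s_i$, and any set that disconnects a source from $v$ also disconnects it from $t$.

Let $\kappa_1$, $\kappa_2$ and $\kappa_{12}$ be the least values of $\hat c(C)$ over sets $C$ that disconnect $v$ from all of $S_1$, $S_2$ and $S_1\cup S_2$ respectively. The value is infinite if there is no such set.

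\begin{claim}\label{claim:cuts}
For $v\in D_i$ we have (i) $\kappa_i\ge r_i$ and (ii) $\kappa_{12}\ge r_1+r_2$.
\end{claim}
\begin{IEEEproof}
(i) Let $C$ be an inclusion-minimal set disconnecting $S_i$ from $v$. For each $e\in C$, minimality gives a path from $head(e)$ to $v$ that avoids $C$. So $head(e)\notin S_i$, and $C$ contains no $i$-bottleneck. Since $C$ disconnects $(s_i,t)$ and does not satisfy \eqref{eq:cut},
\[
\hat c(C)=c(C)-|C\cap B_j|\,r_j\ge r_i .
\]

(ii) Let $C$ be an inclusion-minimal set disconnecting $S_1\cup S_2$ from $v$. By the same argument, $C$ contains no edge of $B_1\cup B_2$, and so $\hat c(C)=c(C)$. The set $C$ is nonempty and disconnects both sources from $t$. If it had only one edge, that edge would be an $i$-bottleneck. So it has at least two edges, and $c(C)\ge r_1+r_2$.
\end{IEEEproof}

\begin{claim}\label{claim:generic}
Over every sufficiently large finite field, the auxiliary network has a linear code in which, for both $i$, every node of $D_i$ decodes $X_i$.
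\end{claim}
\begin{IEEEproof}
Treat the local coding coefficients as indeterminates. A node $v\in D_i$ holds or receives a vector $A_iX_i+A_jX_j$, where the entries of $A_i$ and $A_j$ are polynomials.

Consider flows to $v$ in which the nodes of $S_1$ together supply at most $r_1$ units, and those of $S_2$ at most $r_2$ units. By the max-flow min-cut theorem and Claim~\ref{claim:cuts}, the largest value of such a flow is
\begin{multline*}
\min\{r_1+r_2,\ r_i+\kappa_j,\ r_j+\kappa_i,\ \kappa_{12}\}\\
=r_i+\min\{r_j,\kappa_j\}.
\end{multline*}
Routing distinct message symbols along an integral maximum flow shows that $[A_i\ A_j]$ has a minor of this order that is a nonzero polynomial in every characteristic. Multiply these minors over both $i$ and all $v\in D_i$. Over a large field we can choose coefficients at which the product is nonzero.

When $X_i=0$, everything at $v$ is a linear function of the symbols on any set disconnecting $S_j$ from $v$. Therefore $\operatorname{rank}A_j\le\min\{r_j,\kappa_j\}$, and
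\[
\operatorname{rank}[A_i\ A_j]\ge r_i+\operatorname{rank}A_j .
\]
So the $r_i$ columns of $A_i$ are independent modulo the column space of $A_j$, and $v$ decodes $X_i$.
\end{IEEEproof}

We now run this code in the original network, visiting the nodes in topological order. Each edge $e$ carries its $\hat c_e$ coded symbols. If $e\in B_i$, then $tail(e)$ also decodes $X_i$ and sends it in the reserved symbols. This gives $head(e)$ the message that it had for free. By induction, every node has all that it had in the auxiliary network. Hence all terminals decode without error.

\subsection{Proof of sufficiency}
Suppose that $(r_1,r_2)$ is achievable. If $e\in B_j$, then everything seen by some terminal of $T_j$ is a function of $Y_e$. Fano's inequality gives $I(X_j;Y_e)\ge nr_j-o(n)$, and so
\[
H(Y_e\mid X_j)\le n(c_e-r_j)+o(n).
\]
Now let $C$ disconnect $(s_i,t)$, where $t\in T_i$. Everything seen by $t$ is a function of $Y_C$ and $X_j$. A second use of Fano's inequality gives
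\begin{align*}
nr_i-o(n)&\le H(Y_C\mid X_j)\le\sum_{e\in C}H(Y_e\mid X_j)\\
&\le n\bigl(c(C)-|C\cap B_j|\,r_j\bigr)+o(n).
\end{align*}
Thus $C$ does not satisfy \eqref{eq:cut}.

To test the condition, find $B_1$ and $B_2$ by deleting each edge in turn. Reject if some $e\in B_j$ has $c_e<r_j$. Otherwise, separately for each $i$, lower the capacities on $B_j$ by $r_j$ and check that the max-flow from $s_i$ to each terminal of $T_i$ is at least $r_i$. This takes polynomial time.

\section{Proof of Theorem \ref{thm:universal}}\label{sec:proof2}
Put $m=\lfloor r_2\rfloor+1$ and $u=m-r_2$. By \eqref{eq:hard},
\[
m\ge2,\qquad 0<u\le1,\qquad u<r_1 .
\]
Write $u/r_1=p/q$ in lowest terms, so that $0<p<q$.

If $m$ edges deliver $X_2$, they have room for only $u$ further units of information. This lets us bound the joint entropy of two edges, given $X_2$, by $u$. We first turn this upper bound into an equality. We then use such equalities to split $X_1$ into small independent pieces, on which $h$ is encoded.

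\subsection{Registers and tests}
We begin with two distinct source nodes and add parts of three kinds. All edges have unit capacity.

A \emph{register} is an edge $g$ with two new end-nodes. Its \emph{parents} are either the node $s_1$ or a set of earlier registers. In the first case $tail(g)$ receives $\lceil r_1\rceil$ edges from $s_1$. In the second it receives one edge from the head of each parent. In both cases it also receives $m$ edges from $s_2$. Each register is labelled \emph{open} or \emph{masked}; the label matters only when we construct a code. We include one masked register $o$ with an empty set of parents.

A \emph{decoding test} on a set $F$ of registers is a new terminal in $T_1$. It receives one edge from the head of each register in $F$, and $m$ edges from $s_2$.

A \emph{pair test} on an open register $w$ and a masked register $g$ is a new terminal in $T_2$. It receives one edge from $head(w)$, one from $head(g)$, and $m-2$ edges from $s_2$.

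Any network built in this way is acyclic. In the arguments of a set function, commas denote unions.

\begin{claim}\label{claim:limit}
Suppose that $(r_1',r_2')$ is achievable in such a network, where $r_1'\ge r_1$ and $r_2'\ge r_2$. Then there is an almost entropic function $\phi$ on the sets of registers such that

(P1) $\phi(F,g)=\phi(F)$ if the parents of $g$ are registers in $F$;

(P2) $\phi(F)\ge r_1$ if there is a decoding test on $F$;

(P3) $\phi(w,g)\le m-r_2'\le u$ if there is a pair test on $w,g$.
\end{claim}
\begin{IEEEproof}
Take a sequence of codes achieving the pair, and pass to a subsequence on which all the limits
\[
\phi(F)=\lim\frac1nH(Y_F\mid X_2)
\]
exist. A conditional entropy function is an average of entropic functions, so $\phi$ is almost entropic by (F1).

In (P1), $Y_g$ is a function of $Y_F$ and $X_2$. In (P2), so is everything received by the terminal, and Fano's inequality applies. For (P3), let $W$ consist of $Y_w$, $Y_g$ and the symbols on the $m-2$ edges from $s_2$ to the terminal. Then $H(W)\le mn$ and $I(W;X_2)\ge nr_2'-o(n)$. Hence $H(W\mid X_2)\le n(m-r_2')+o(n)$.
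\end{IEEEproof}

For the other direction, let $un$ be an integer and let $\Omega$ be a set with $|\Omega|\le|\cA|^{r_1n}$. An \emph{assignment} gives each register a function on $\Omega$, called its \emph{value}. Values lie in $\cA^{un}$ for open registers and in $\cA^n$ for masked ones; shorter strings are padded. We require the following.

(A1) If the parents of $g$ are registers, their values determine the value of $g$.

(A2) The values in a decoding test determine the point of $\Omega$.

(A3) In a pair test, the open value determines the masked value.

The value of $o$ is always constant.

\begin{claim}\label{claim:code}
An assignment gives a zero-error code of length $n$ with $M_1=\Omega$ and $M_2=\cA^{r_2n}$.
\end{claim}
\begin{IEEEproof}
Identify $\cA$ with a cyclic group. Split $X_2$ into strings $y,y',y''$ of lengths $(1-u)n$, $n$ and $(m-2)n$. These lengths add up to $r_2n$.

An open register carries its value at $X_1$, followed by $y$. A masked register carries its value plus $y'$. The head of each register forwards what it receives. Each bundle of edges from $s_1$ carries $X_1$. Each bundle from $s_2$ carries $X_2$, except that a bundle entering a pair test carries $y''$.

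The tails of registers and the decoding tests know $X_2$, and so they recover the values that reach them. By (A1) and (A2) they can compute their outputs. A pair test reads $y$, $y''$ and the open value. By (A3) it computes the masked value, and subtracts it to obtain $y'$.
\end{IEEEproof}

\subsection{Forcing a register to be full}
Let $w$ be an open register. We attach to it a \emph{chain} of new registers and tests. For $0\le t\le q-1$, let $a_t$ be the remainder of $tp$ modulo $q$. Thus $a_0=0$ and $a_{q-1}=q-p$. Start with $Q_0=\emptyset$. For $t=1,\ldots,q-1$, create an open register $z_t$ with parent $s_1$, and define a set $Q_t$ of registers as follows.

{\bf Case I:} $a_{t-1}<q-p$, so that $a_t=a_{t-1}+p$.

Add a pair test on $z_t,o$. Put $Q_t=Q_{t-1}\cup\{z_t\}$.

{\bf Case II:} $a_{t-1}\ge q-p$, so that $a_t=a_{t-1}+p-q$.

Create a masked register $\ell_t$ with parents $Q_{t-1}$. Add a pair test on $z_t,\ell_t$ and a decoding test on $Q_{t-1}\cup\{z_t\}$. Put $Q_t=\{\ell_t\}$.

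The chain ends with a decoding test on $Q_{q-1}\cup\{w\}$.

\begin{claim}\label{claim:chain}
(i) If a chain is attached to $w$, then the function of Claim~\ref{claim:limit} has $\phi(w)\ge u$.

(ii) Let $r_1n/q$ be an integer. Suppose that $w$ has been given a value $\Omega\to\cA^{un}$ under which each string has at most $|\cA|^{(r_1-u)n}$ preimages. Then the registers of the chain can be given values so that (A1)--(A3) hold throughout the chain.
\end{claim}
\begin{IEEEproof}
(i) We show by induction that $\phi(Q_t)\le a_tr_1/q$. This is clear for $t=0$. In Case I, (P3) gives $\phi(Q_t)\le\phi(Q_{t-1})+u$. In Case II, submodularity gives
\[
\phi(\ell_t)+\phi(Q_{t-1},\ell_t,z_t)\le\phi(Q_{t-1},\ell_t)+\phi(\ell_t,z_t).
\]
By (P1)--(P3), this yields $\phi(Q_t)\le\phi(Q_{t-1})+u-r_1$. Since $u=pr_1/q$, the induction step follows in both cases. So $\phi(Q_{q-1})\le r_1-u$. The last test now gives
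\[
\phi(w)\ge\phi(Q_{q-1},w)-\phi(Q_{q-1})\ge u .
\]

(ii) Numbering the preimages of each string gives an injection of $\Omega$ into $\cA^{r_1n}$ whose first $un$ symbols are the value of $w$. Cut the image into $q$ equal blocks, so that $w$ holds the first $p$ blocks. Let $E_t$ be the set of the last $a_t$ blocks. We arrange that the registers of $Q_t$ together hold exactly $E_t$.

In Case I, give $z_t$ the $p$ blocks of $E_t\setminus E_{t-1}$. In Case II, give $\ell_t$ the blocks of $E_t$, and give $z_t$ all blocks outside $E_{t-1}\setminus E_t$. There are $q-(q-p)=p$ of these. They include $E_t$, so the value of $\ell_t$ fits in its register and (A3) holds. Together with $E_{t-1}$ they include every block, which gives (A2). Also $E_t\subseteq E_{t-1}$, which gives (A1). Finally, $E_{q-1}$ and the first $p$ blocks make up all blocks, as the last test requires.
\end{IEEEproof}

\subsection{The network $\cN_h$}
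Let $h$ be admissible, and put
\[
L=h([k]),\qquad N=(L+1)q,\qquad U=(L+1)p .
\]
With $\eta=r_1/N$ we have $u=U\eta$. Note that $U\ge L+1$ and $N-U\ge L+1$. For each nonempty $\alpha\subseteq[k]$, choose a set $I_\alpha\subseteq[N]\setminus[L]$ of size $U-h(\alpha)$. Both $I_\alpha$ and its complement in $[N]\setminus[L]$ are nonempty.

Create masked registers $e_1,\ldots,e_N$ with parent $s_1$, and add a decoding test on the set of all of them. Create masked registers $g_1,\ldots,g_k$, each with parents $e_1,\ldots,e_L$. We write $e_I=\{e_l:l\in I\}$, and similarly $g_\alpha$. Let $\cF$ consist of

1. the sets $e_I$ with $I\subseteq[N]$ and $|I|=U$, and

2. the sets $g_\alpha\cup e_{I_\alpha}$ with $\emptyset\ne\alpha\subseteq[k]$.

For each $F\in\cF$, create an open register $w_F$ with parents $F$, add a pair test on $w_F,f$ for every $f\in F$, and attach a chain to $w_F$. The result is $\cN_h$.

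\subsection{Proof of necessity}
Suppose that $(r_1,r_2)$ is achievable in $\cN_h$, and take $\phi$ from Claim~\ref{claim:limit}.

\begin{claim}\label{claim:tight}
(i) $\phi(F)=U\eta$ for every $F\in\cF$.

(ii) $\phi(e_I)=|I|\eta$ for every $I\subseteq[N]$.
\end{claim}
\begin{IEEEproof}
(i) For $f\in F$, Claim~\ref{claim:chain} and (P3) give
\[
u\le\phi(w_F)\le\phi(w_F,f)\le u .
\]
By submodularity and monotonicity, $\phi(w_F,F)=u$. By (P1), $\phi(F)=\phi(w_F,F)$.

(ii) We use the equality case of Han's inequality~\cite{han}. Let $\psi(s)$ be the average of $\phi(e_I)$ over the sets $I$ of size $s$. Submodularity makes the differences $\psi(s+1)-\psi(s)$ nonincreasing. Now $\psi(0)=0$, $\psi(U)=U\eta$ by (i), and $\psi(N)\ge N\eta$ by (P2). Since $0<U<N$, all the differences equal $\eta$.

In particular, $\phi(e_{[N]})=N\psi(1)=\sum_l\phi(e_l)$. Subadditivity then forces $\phi(e_I)=\sum_{l\in I}\phi(e_l)$ for every $I$. Comparing two sets of size $U$ that differ in one element shows that all $\phi(e_l)$ are equal. Their common value is $\eta$.
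\end{IEEEproof}

Fix a nonempty $\alpha$, and write $I=I_\alpha$. By submodularity, (P1) and Claim~\ref{claim:tight}(ii),
\begin{align*}
\phi(g_\alpha,e_I)-\phi(g_\alpha)
&\ge\phi(g_\alpha,e_{[L]},e_I)-\phi(g_\alpha,e_{[L]})\\
&=\phi(e_{[L]},e_I)-\phi(e_{[L]})=|I|\eta .
\end{align*}
The left side is also at most $\phi(e_I)=|I|\eta$. So Claim~\ref{claim:tight}(i) gives
\begin{equation}\label{eq:recover}
\phi(g_\alpha)=(U-|I|)\eta=\eta\,h(\alpha).
\end{equation}
Thus $\eta h$ is almost entropic, and so is $h$ by (F1).

\subsection{Proof of sufficiency}
Suppose that $h$ is almost entropic, and fix a rational $\gamma\in(0,1)$. Choose $Z_1,\ldots,Z_k$ with rational joint probabilities such that $|H(Z_\alpha)-h(\alpha)|\le\gamma/2$ for all $\alpha$. Let $\nu$ be a large common multiple of the denominators of these probabilities for which $n=\nu/\eta$ and $\gamma\nu$ are integers. Then $un=U\nu$ and $r_1n/q=(L+1)\nu$ are integers too.

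Consider the tuples $\theta=(\theta_1,\ldots,\theta_k)$ of sequences of length $\nu$ whose joint type is the law of $(Z_1,\ldots,Z_k)$. By the standard bounds on types~\cite[Ch.~2]{ck}, there are at least $|\cA|^{\nu H(Z_{[k]})-o(\nu)}$ such tuples. The projection $\theta_\alpha$ takes at most $|\cA|^{\nu H(Z_\alpha)}$ values, each for at most $|\cA|^{\nu H(Z_{[k]}\mid Z_\alpha)}$ tuples. For large $\nu$ we can therefore choose a set $\Theta$ of tuples such that

(a) $|\cA|^{(L-\gamma)\nu}\le|\Theta|\le|\cA|^{L\nu}$;

(b) $\theta_\alpha$ takes at most $|\cA|^{(h(\alpha)+\gamma)\nu}$ values on $\Theta$;

(c) each of these is taken at most $|\cA|^{(L-h(\alpha)+\gamma)\nu}$ times.

Let
\[
\Omega=\Theta\times\bigl(\cA^{(1-\gamma)\nu}\bigr)^{N-L}.
\]
Since $L\ge1$, (a) gives $(1-\gamma)r_1n\le\log|\Omega|\le r_1n$.

We now define an assignment. Encode $\theta$ injectively by $L$ strings of length $\nu$, and let these be the values of $e_1,\ldots,e_L$. The other $N-L$ coordinates of $\Omega$ are the values of $e_{L+1},\ldots,e_N$. Together these values determine the point of $\Omega$. The value of $g_l$ is an injective label of $\theta_l$. It fits in the register by (b), because $(L+\gamma)\nu\le U\nu\le n$.

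\begin{claim}\label{claim:count}
For each $F\in\cF$, the tuple of values of the registers in $F$ has at most $|\cA|^{U\nu}$ possibilities. Each occurs for at most $|\cA|^{(N-U)\nu}$ points of $\Omega$.
\end{claim}
\begin{IEEEproof}
For $F=e_I$, this holds because each $e_l$ takes at most $|\cA|^\nu$ values and all $N$ values determine the point.

Let $F=g_\alpha\cup e_{I_\alpha}$. By (b), the logarithm of the number of possibilities, divided by $\nu$, is at most
\[
h(\alpha)+\gamma+(1-\gamma)(U-h(\alpha))\le U .
\]
Here we used $U-h(\alpha)\ge1$. Let $b=N-L-U+h(\alpha)\ge1$ be the number of indices outside $[L]\cup I_\alpha$. By (c), the corresponding quantity for the number of points is at most
\[
L-h(\alpha)+\gamma+(1-\gamma)b\le N-U .
\]
This proves both bounds.
\end{IEEEproof}

Let the value of $w_F$ be an injective label in $\cA^{U\nu}$ of the tuple in Claim~\ref{claim:count}. It is determined by the values in $F$, and it determines each of them. So (A1) holds for $w_F$, and (A3) holds for its pair tests. Since $(N-U)\nu=(r_1-u)n$, Claim~\ref{claim:chain}(ii) supplies values for its chain.

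By Claim~\ref{claim:code}, $\cN_h$ has zero-error codes with rates at least $((1-\gamma)r_1,r_2)$. Letting $\gamma\to0$ shows that $(r_1,r_2)$ is achievable.

\section{Proofs of the Corollaries}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor:unicast}}
A cut violating (i) satisfies \eqref{eq:cut}. An edge violating (ii) is a $j$-bottleneck that disconnects $(s_i,t_i)$, and so it too satisfies \eqref{eq:cut}.

Conversely, assume (i) and (ii), and let $C$ disconnect $(s_i,t_i)$. If $C\cap B_j$ is empty, then (i) rules out \eqref{eq:cut}. Otherwise fix a path $P$ from $s_j$ to $t_j$. It contains all of $B_j$. Let $e$ be its first edge in $C\cap B_j$.

A path from $s_i$ that reaches another edge of $C\cap B_j$ can be continued along $P$ to $t_j$. The whole path contains $e$, and the continuation does not. So the path has already used $e$. Hence $C'=(C\setminus B_j)\cup\{e\}$ also disconnects $(s_i,t_i)$.

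We have $c(C')\ge r_1+r_2$, by (ii) if $C'=\{e\}$, and by the hypothesis on the capacities otherwise. Each edge of $C\setminus C'$ has capacity at least $r_j$ by (i). So $C$ does not satisfy \eqref{eq:cut}, and Theorem~\ref{thm:region} applies.

\subsection{Proof of Corollary \ref{cor:dichotomy}}
Part (i) is a case of Theorem~\ref{thm:region}. Suppose that $r_1+r_2>2$. If both rates are below $2$, name the larger one $r_2$. Then $\lfloor r_2\rfloor=1$. If both are at least $1$, name the smaller one $r_2$. Then $r_1>1$. In either case \eqref{eq:hard} holds, and undecidability follows from Theorem~\ref{thm:universal} and (F2).

The cone of almost entropic functions on $[4]$ has full dimension $15$. Indeed, for each nonempty $\beta\subseteq[4]$ it contains the indicator function of $\alpha\cap\beta\ne\emptyset$, and these functions are linearly independent. So its rational points are dense in it. By (F3) and scaling, it contains an admissible $h$ that violates Ingleton's inequality.

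The pair $(r_1,r_2)$ is achievable in $\cN_h$. For a linear code, $H(Y_F\mid X_2)$ is the dimension of a sum of subspaces, one for each register in $F$. If linear codes achieved the pair, the limit $\phi$ would satisfy Ingleton's inequality. This contradicts \eqref{eq:recover}.

\subsection{Proof of Corollary \ref{cor:symmetric}}
For unit capacities and $r_1=r_2=r\le1$, inequality \eqref{eq:cut} reads $|C|<r(1+|C\cap B_j|)$. It holds exactly when $C\subseteq B_j$ and $r>|C|/(|C|+1)$. Theorem~\ref{thm:region} therefore gives the formula.

To realize a given $d$, take $d$ disjoint edges. Join both sources to each tail, put each head in $T_1$, and join all heads to a single terminal forming $T_2$. Then $B_1$ consists of these $d$ edges, and all of them are needed to disconnect that terminal from $s_2$. For $d\ge2$ the set $B_2$ is empty. So the symmetric capacity is $d/(d+1)$. Two disjoint source-terminal edges realize the value $1$.

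Finally, let $r>1$ be rational. The pair $(r,r)$ satisfies \eqref{eq:hard}, so we may use the parts of Section~\ref{sec:proof2}. Take one open register $w$ with parent $s_1$, a pair test on $w,o$, and a chain attached to $w$. Choose $n$ so that $rn/q$ is an integer. Let $\Omega=\cA^{rn}$, and let $w$ hold the first $un$ symbols. By Claims~\ref{claim:chain}(ii) and~\ref{claim:code}, $(r,r)$ is achievable. If $(r',r')$ were achievable with $r'>r$, then Claim~\ref{claim:chain}(i) and (P3) would give
\[
u\le\phi(w)\le m-r'<u ,
\]
a contradiction. So the symmetric capacity is $r$.

\section{Conclusion}\label{sec:conclusion}
For two multicast sessions in an acyclic unit-capacity network, we determined the capacity region up to sum-rate $2$. Among positive rational pairs whose rates are both below $2$ or both at least $1$, this is exactly the range in which achievability is decidable. The positive rational pairs that our two theorems leave unclassified are, up to exchanging the sessions, those with $r_1<1$, $r_2\ge2$ and $r_1+r_2\le\lfloor r_2\rfloor+1$. We have not treated networks with cycles, or two unicast sessions above sum-rate $2$.

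\end{document}
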